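\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, fullpage, indentfirst, cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\Large\bf The Worst-Case Traffic of Gossip Algorithms\\ for Convex Consensus Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The gossip algorithms {\em Pairwise Equalizing} (PE) and {\em Pairwise Bisectioning} (PB) of Lu, Tang, Regier, and Bow minimize a sum of $N$ scalar convex functions by passing a conserved quantity, the derivative, from node to node. This paper determines how much of that quantity can change hands, relative to the initial imbalance, when the order of the gossips is arbitrary. For quadratic functions with condition number $\kappa$, the ratio is at most $\kappa(N-1)$. For general strictly convex functions, we show that its supremum is exactly $2^N-2$. Our main result is that for smooth, strongly convex functions with any fixed condition number $\kappa>1$, the supremum is $N^{\Theta(\log N/\log\log N)}$. The upper bounds cover PE, PB, and every other conservative rule that does not overshoot. The lower bounds hold for PE itself.
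\end{abstract}

\section{Introduction}

Consider $N$ nodes that hold scalar convex functions $f_1,\ldots,f_N$ and seek the minimizer of their sum. In the algorithms PE and PB of \cite{Lu11}, node $i$ starts its estimate $x_i$ at the minimizer of $f_i$. Whenever two nodes gossip, they bring their estimates together while keeping $\sum_if_i'(x_i)$ fixed. A gossip therefore ships some derivative from one node to another, and a whole execution has a {\em traffic}
\begin{align}
L=\sum_{k=1}^\infty\sum_{i=1}^N\bigl|f_i'(x_i(k))-f_i'(x_i(k-1))\bigr|.\label{eq:L}
\end{align}
If $x_i$ is read as a price and $f_i'(x_i)$ as an allocation, $L/2$ is the amount of resource actually moved. For smooth, strongly convex functions, $L$ is comparable to the distance traveled by the estimates. The Lyapunov argument of \cite{Lu11} proves convergence, but does not show that $L$ is finite.

Several lines of work bound the lengths of related trajectories. For \eqref{eq:L}, they have the following limitations:
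\begin{enumerate}
\renewcommand{\theenumi}{L\arabic{enumi}}\itemsep0pt
\item {\em Exponential constants}: With condition number $\kappa$, PE is an averaging system in the sense of Chazelle \cite{Cha11,Cha19}, with weights at least $1/(1+\kappa)$. The $s$-energy theorem of \cite{Cha19} then bounds $L$ with a factor $(3+3\kappa)^{N-1}$. Exponential growth is unavoidable for general averaging systems \cite{Cha11}. The refinements in \cite{CK24} need extra structure, such as few connected components at each step, whereas a gossip has $N-1$.
\item {\em Linearity}: The bounds for reversible systems \cite{Cha11,CK24} and for unrestricted products of orthogonal projections \cite{GT19} concern linear updates, which here means quadratic $f_i$'s.
\item {\em Prescribed directions}: The bounds in \cite{MP91,DDDL15,GBR19} concern gradient trajectories and self-contracted curves, rather than pairwise steps in an arbitrary order.
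\end{enumerate}

This leaves open what the conservation law alone does to the traffic. We answer the question in terms of $K(N,\kappa)$, the worst ratio of $L$ to the initial imbalance:
\begin{align*}
K(N,1)=N-1,\qquad K(N,\kappa)=N^{\Theta(\log N/\log\log N)}\quad(1<\kappa<\infty),\qquad K(N,\infty)=2^N-2.
\end{align*}
Thus, the traffic has a bound that does not depend on the functions at all. With bounded curvature, the exponential bound in L1, which is the best earlier one we know of, improves to a quasi-polynomial one. Yet no polynomial bound holds, however close to $1$ the number $\kappa>1$ is.

The proofs borrow several ideas. Sums of positive parts and the Gini sum are standard in majorization theory \cite{MOA11}. The upper bound uses a first-crossing argument like that of \cite{NOOT09}, and an average over linear functionals inspired by the mean-width method of \cite{MP91,DDDL15}. The lower bound uses countercurrent exchange, studied for pairwise averaging in \cite{COK23,FR25}, and the dyadic decomposition of prefixes familiar from \cite{DNPR10}.

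\section{Problem Formulation}

Let $\mathcal{V}=\{1,\ldots,N\}$ with $N\ge2$, and let any two nodes be able to gossip. We keep the hypothesis of \cite{Lu11}:

\begin{assumption}\label{asm:f}
The $f_i$'s are strictly convex $C^1$ functions on a common open interval, and each $f_i$ attains its minimum at a point $x_i^*$.
\end{assumption}

Write $g_i=f_i'$. We call $x_i$ the {\em level} and $y_i=g_i(x_i)$ the {\em content} of node $i$. A {\em transfer} of $\delta\ge0$ from $i$ to $j$ lowers $y_i$ and raises $y_j$ by $\delta$, subject to $x_i\ge x_j$ afterwards. Transfers are exactly the updates that obey the conservation and approaching conditions of \cite{Lu11}, so they include the steps of PB. A step of PE is a transfer that ends with $x_i=x_j$. By \cite[Theorem~1]{Lu11}, applied to the functions $f_i(x)-y_ix$, PE drives any set of nodes from any state to a common level, provided that the pairs used infinitely often connect that set.

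An {\em execution} is a sequence of transfers that starts from $x_i=x_i^*$. Its traffic is \eqref{eq:L}, and its {\em initial imbalance} is
\begin{align*}
D=\min_t\sum_{i\in\mathcal{V}}|f_i'(t)|.
\end{align*}
The $f_i$'s have {\em condition number at most} $\kappa$ if all difference quotients of all the $g_i$'s lie in $[\mu,\kappa\mu]$ for some $\mu>0$. We scale so that $\mu=1$, and we write $\kappa=\infty$ when only Assumption~\ref{asm:f} is imposed. Let $K(N,\kappa)$ be the supremum of $L/D$ over all such functions with $D>0$ and all executions. Let $K_{\rm PE}(N,\kappa)\le K(N,\kappa)$ be the same supremum over executions of PE.

The levels never leave $[\min_ix_i^*,\max_ix_i^*]$, and the minimum defining $D$ is attained there. We may therefore continue each $g_i$ with slope $1$ outside this interval, and treat it as an increasing bijection of $\mathbb{R}$.

To argue by induction, we also let content enter and leave the network. An {\em injection} changes one $y_i$ by a signed amount, whose absolute value is its {\em cost}. A {\em run} is a finite sequence of transfers and injections that starts from a {\em consensus}, i.e., a state in which all levels are equal. Its {\em length} is the sum of the total variations of the $y_i$'s. Let $\Gamma_n=\Gamma_n(\kappa)$ be the supremum of length divided by total cost, over runs of positive cost on at most $n$ nodes. The initial state of an execution can be reached from a consensus at cost $D$, so
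\begin{align}
K(N,\kappa)\le\Gamma_N-1.\label{eq:KG}
\end{align}

Our goal is to bound $\Gamma_N$ from above and $K_{\rm PE}(N,\kappa)$ from below.

\section{Arbitrary Curvature}

In this section, we let $\kappa=\infty$ and find the worst case exactly.

The Lyapunov function of \cite{Lu11} drops very little when a large amount moves between two nearly equal levels. We need a function that drops by the amount moved. For a nonempty proper subset $A$ of the $n$ nodes of a run, define
\begin{align}
\Psi_A(y)=\inf_{t\in\mathbb{R}}\Bigl[\sum_{i\in A}(y_i-g_i(t))_++\sum_{i\notin A}(g_i(t)-y_i)_+\Bigr],\label{eq:Psi}
\end{align}
and let $\Phi=\sum_A\Psi_A$. Then $\Phi$ is nonnegative and vanishes at every consensus.

\begin{lemma}\label{lem:Phi}
An injection raises $\Phi$ by at most $2^{n-1}-1$ times its cost, and a transfer of $\delta$ lowers $\Phi$ by at least $\delta$. Consequently, $\Gamma_n\le2^n-1$.
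\end{lemma}

\begin{proof}
Raising $y_i$ can increase $\Psi_A$ only if $i\in A$, and then by at most the same amount. There are $2^{n-1}-1$ such sets. Lowering $y_i$ is symmetric.

Consider a transfer of $\delta$ from $i$ to $j$, with final levels $x_i'\ge x_j'$. Fix $t$ and examine the bracket in \eqref{eq:Psi}.
\begin{itemize}\itemsep0pt
\item If $i,j\in A$, the $j$th term grows only when $t<x_j'$, and then the $i$th term drops by $\delta$. So the bracket does not grow. The case $i,j\notin A$ is symmetric.
\item If $i\in A$ and $j\notin A$, neither term grows. The $i$th drops by $\delta$ when $t\le x_i'$, and the $j$th does so otherwise.
\item If $j\in A$ and $i\notin A$, the $j$th term grows only when $t<x_j'$, and the $i$th only when $t>x_i'$. So the bracket grows by at most $\delta$.
\end{itemize}
These bounds pass to the infimum. Each of the last two cases comprises $2^{n-2}$ sets. One set in the last case is $A=\{l\ne i:x_l'\le x_j'\}$. For it, the choice $t=x_j'$ shows that $\Psi_A=0$ after the transfer, so this $\Psi_A$ does not grow. Hence, $\Phi$ changes by at most $-2^{n-2}\delta+(2^{n-2}-1)\delta=-\delta$.

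A run of cost $E$ thus transfers at most $(2^{n-1}-1)E$. Its length is $E$ plus twice the amount transferred.
\end{proof}

The resulting constant cannot be improved. A node with a nearly flat function can relay every transfer between the others, so each additional node can double the traffic:

\begin{theorem}\label{thm:exact}
For every $N\ge2$, $K(N,\infty)=K_{\rm PE}(N,\infty)=2^N-2$. This value is approached by PE with quadratic functions on a star network.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:exact}.
\end{proof}

\section{Bounded Curvature}

The examples behind Theorem~\ref{thm:exact} have curvatures of very different sizes. In this section, we rule this out by fixing $\kappa<\infty$. For quadratic functions, the traffic then grows only linearly:

\begin{proposition}\label{pro:quad}
If the $f_i$'s are quadratic with condition number at most $\kappa$, then $L\le\kappa(N-1)D$. Moreover, $K(N,1)=K_{\rm PE}(N,1)=N-1$.
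\end{proposition}

\begin{proof}
Let $g_i(x)=w_i(x-x_i^*)$ with $w_i\in[1,\kappa]$, and let $\Theta=\sum_{i<j}w_iw_j|x_i-x_j|$. Initially, $\Theta\le\sum_{i<j}(w_j|g_i(t)|+w_i|g_j(t)|)$ for every $t$, so $\Theta\le\kappa(N-1)D$. While content flows from $i$ to $j$ at unit speed, $\Theta$ falls at the rate $w_i+w_j+2\sum_{l:x_j<x_l<x_i}w_l\ge2$, and $L$ grows at the rate $2$. This proves the bound.

For $\kappa=1$, start from $(1,0,\ldots,0)$, where $D=1$, and apply PE cyclically to the pairs $\{i,i+1\}$. The levels remain ordered, so the rate is exactly $2$, and $\Theta$ falls from $N-1$ to $0$.
\end{proof}

This proof needs constant curvatures, and so does its conclusion. The next two theorems give the true order of growth:

\begin{theorem}\label{thm:upper}
For every $\kappa<\infty$, there is a constant $A_\kappa$ such that
\begin{align*}
K(N,\kappa)<\Gamma_N(\kappa)\le A_\kappa\exp\Bigl(\frac{40(\ln N)^2}{\ln\ln N}\Bigr),\quad\forall N\ge3.
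\end{align*}
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\kappa>1$, there is an $N_\kappa$ such that
\begin{align*}
K_{\rm PE}(N,\kappa)\ge\exp\Bigl(\frac{(\ln N)^2}{5000\ln\ln N}\Bigr),\quad\forall N\ge N_\kappa.
\end{align*}
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:lower}.
\end{proof}

Both theorems reflect one mechanism. When curvatures vary, two groups of nodes can trade levels and release content at a chosen level in between. This content can lift a tight cluster of other nodes, which generates traffic of its own as it rises. The lower bound gains a power of $N$ in this way at the price of multiplying the number of nodes by $O(\log N)$, and repeats the step on the order of $\log N/\log\log N$ times. The upper bound shows that no such gain is available for a cluster that holds a fraction $(\log N)^{-1/4}$ of the nodes.

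Because Theorem~\ref{thm:upper} allows injections, it also controls rounding errors, which PE and PB never correct. Suppose the curvature bounds hold on all of $\mathbb{R}$, and each transfer of $\delta$ is followed by an error of at most $\epsilon\delta$ in one content, where $\epsilon\Gamma_N\le1$. The amount $T$ transferred up to any time satisfies $2T\le\Gamma_N(D+\epsilon T)$, so $T\le\Gamma_ND$. Hence, $|\sum_if_i'(x_i)|\le\epsilon\Gamma_ND$ at all times, under every schedule.

\section{Conclusion}

We have determined the worst-case traffic of conservative gossip exactly for $\kappa=1$ and $\kappa=\infty$, and up to an absolute constant in the exponent for every fixed $\kappa$ in between. The constants $40$ and $1/5000$ have not been optimized. The lower bounds use PE with specially chosen schedules, and we make no such claim for PB or for random schedules.

\appendix
\section{Appendix}

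\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

The upper bound follows from \eqref{eq:KG} and Lemma~\ref{lem:Phi}. For the lower bound, we show by induction that finite executions of PE have traffic arbitrarily close to $2^N-2$, for suitable functions with $g_1(x)=w_1x-1$ and $g_i(x)=w_ix$ for $i>1$. Such functions have $D\le\sum_i|g_i(0)|=1$. The claim is trivial for $N=1$.

Given such an execution with traffic $L$, replace $g_1$ by $w_1x$ and add a node $0$ with $g_0(x)=\epsilon x-1$. First equalize nodes $0$ and $1$. As $\epsilon\to0$, this step has traffic tending to $2$, and the old nodes tend to their old initial levels. All later levels lie in $[0,1/w_1]$, so $y_0$ stays in an interval of length $O(\epsilon)$.

Replace each old step $\{i,j\}$ by an alternation of $\{0,i\}$ and $\{0,j\}$, continued until the three levels are within $\epsilon$ of each other. As $\epsilon\to0$, the levels of the old nodes after each such stage tend to those of the old execution. Since $i$ and $j$ gossip only with node $0$, the traffic of the stage is at least $2(|\Delta y_i|+|\Delta y_j|)$, which tends to twice the traffic of the old step. The new traffic is therefore at least $2+2L-o(1)$, and every gossip involves node $0$. Since $2+2(2^N-2)=2^{N+1}-2$, the induction is complete.

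\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Throughout, $n$ is sufficiently large in terms of $\kappa$, and implied constants depend only on $\kappa$. Let $p=\lfloor n/(\ln n)^{1/4}\rfloor$ and $p'=\lfloor p/(4\kappa)\rfloor$. We will prove the recurrence
\begin{align}
\Gamma_n\le n^{15}\,\Gamma_p+e^{(\ln n)^{0.6}}\,\Gamma_{n-p'}.\label{eq:rec}
\end{align}

Fix a run on $n$ nodes, and perform its operations one after another at unit speed in a continuous time $\tau$. Length then becomes the measure $|dy_i(\tau)|$ on pairs $(i,\tau)$. Let $E(\tau)$ be the cost incurred by time $\tau$, let $E$ be the total cost, and put
\begin{align*}
G_\tau(t)=\sum_i|y_i(\tau)-g_i(t)|,\qquad C_\tau(t)=2E(\tau)-G_\tau(t).
\end{align*}
The function $C_\tau(t)$ is continuous in $\tau$ and $\kappa n$-Lipschitz in $t$. We say that content {\em crosses} $t$ while it flows from a node above $t$ to a node below $t$. A transfer lowers $G_\tau(t)$ at the rate $2$ while it crosses $t$, and otherwise leaves it unchanged. Hence, writing $\Delta$ for the increment over a time interval,
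\begin{align}
\Delta C(t)\ge\Delta E+2\,(\text{amount that crosses }t)\ge0.\label{eq:clock}
\end{align}
At the level of the initial consensus, $G_\tau\le E$. So, after at most doubling the cost, we may assume that the run also ends at a consensus.

We first localize the run. For a width $w>0$, let
\begin{align*}
\bar C_\tau(t)=C_\tau(t)+\frac1{2n^4w}\int_{t-n^4w}^{t+n^4w}C_\tau(u)\,du.
\end{align*}
This function is nondecreasing in $\tau$ and $2\kappa n$-Lipschitz in $t$. The {\em $w$-box} with center $t\in w\mathbb{Z}$ and index $l\in\mathbb{Z}$ consists of the pairs $(i,\tau)$ such that $|x_i(\tau)-t|\le w/2$ and $\lfloor\bar C_\tau(t)/(nw)\rfloor=l$.

\begin{lemma}\label{lem:box}
Suppose a $w$-box with center $t$ contains a pair $(i,\tau)$ such that at most $r$ nodes are within $n^4w$ of $t$ at time $\tau$. Then the box has length at most $3\kappa nw\Gamma_r$.
\end{lemma}

\begin{proof}
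Let $J$ be the closure of the time interval with the given index. On $J$, we have $\Delta C(t)\le\Delta\bar C(t)\le nw$. At the start of $J$, the interval $(t+w,t+n^4w)$ contains an open interval $(a,b)$ free of nodes, of length $3\gamma$ with $\gamma=n^3w/4$. Call each node low or high according to its side of $(a,b)$, and consider
\begin{align*}
\sum_{j\text{ low}}(y_j-g_j(a))_++\sum_{j\text{ high}}(g_j(b)-y_j)_+.
\end{align*}
Suppose some node reaches the closed middle third of $(a,b)$ during $J$. By the first such time, this sum has grown from $0$ to at least $\gamma$. Until then, it grows only through injections, at a rate of at most $1$, and through transfers from high to low nodes, at a rate of at most $2$. Those transfers cross the whole middle third. By \eqref{eq:clock}, $\Delta C\ge\gamma$ on the middle third, so $\Delta\bar C(t)\ge\gamma^2/(2n^4w)>nw$, a contradiction.

The same argument gives a barrier below $t$. The set of nodes between the two barriers is constant on $J$, and it has at most $r$ members. Clip their levels to the cell $[t-w/2,t+w/2]$. The clipped motion is a run on these nodes, once its initial state has been prepared from the consensus at $t$, at a cost of at most $\kappa nw/2$. Indeed, a transfer with both nodes inside the cell remains a transfer. A transfer with just one node inside becomes an injection, and it crosses an end of the cell. By \eqref{eq:clock}, the total cost is at most
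\begin{align*}
\tfrac12\kappa nw+\tfrac12\bigl(\Delta C(t-\tfrac w2)+\Delta C(t+\tfrac w2)\bigr)\le\tfrac12\kappa nw+nw+\kappa nw\le3\kappa nw.
\end{align*}
The length of the box is at most the length of this run.
\end{proof}

Next, we construct a slowly moving reference level.

\begin{lemma}\label{lem:center}
There is a Lipschitz function $\theta(\tau)$, lying between the $p$th smallest and the $p$th largest level, such that $\omega(\tau)=C_\tau(\theta(\tau))$ is nondecreasing with values in $[0,2E]$. Moreover, on every time interval $J$,
\begin{align}
\operatorname{Var}_J\theta\le\frac{2\Delta\omega}n,\qquad\Delta C(t)\le3\kappa\Delta\omega+2\kappa n|t-\theta(\tau)|,\quad\forall t\in\mathbb{R},\;\forall\tau\in J.\label{eq:center}
\end{align}
\end{lemma}

\begin{proof}
Cut the operations into finitely many pieces on which the order of the levels is fixed. The two order statistics are monotone on each piece. Start $\theta$ at the initial consensus. On each piece, let $\theta(\tau)$ be the point between the two order statistics that is nearest to the value of $\theta$ at the start of the piece. Then $\theta$ is monotone on each piece.

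Suppose it rises from $\theta$ to $\theta'$ between times $\tau<\tau'$ of one piece. At time $\tau'$, fewer than $p$ nodes are below $\theta'$, so $G_{\tau'}$ has slope at most $\kappa p-(n-p)\le-n/2$ on $(\theta,\theta')$. Therefore,
\begin{align*}
\omega(\tau')-\omega(\tau)=[C_{\tau'}(\theta)-C_\tau(\theta)]+[G_{\tau'}(\theta)-G_{\tau'}(\theta')]\ge\tfrac n2|\theta'-\theta|.
\end{align*}
The same inequality holds if $\theta$ falls or stays fixed. This proves the monotonicity of $\omega$ and the first bound in \eqref{eq:center}. The second follows from the first and the Lipschitz property of $C_\tau$. Finally, $\omega(0)=0$ and $\omega\le2E$.
\end{proof}

For a pair $(i,\tau)$, let $d=|x_i(\tau)-\theta(\tau)|$. The pairs with $d=0$ have length at most $\kappa n\operatorname{Var}\theta\le4\kappa E$, since $\dot x_i=\dot\theta$ almost everywhere on them. Call a pair with $d>0$ {\em sparse} if at most $p$ nodes are within $d/n^6$ of $x_i(\tau)$, and {\em dense} otherwise.

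\begin{lemma}\label{lem:sparse}
The sparse pairs have length $O(n^{14})\Gamma_pE$.
\end{lemma}

\begin{proof}
For each scale $s\in2^{\mathbb{Z}}$, divide time into {\em slots} according to the value of $\lfloor20\kappa\omega/s\rfloor$. Call a slot {\em occupied} if it contains the time of a pair with $d\in[s,2s]$.

Cover the sparse pairs of an occupied slot that have $d\in[s,2s]$ by $w$-boxes with $w=s/n^{11}$. By \eqref{eq:center}, these boxes have $O(s/w)$ centers, and $\Delta\bar C=O(ns)$ at each center, so each center has $O(s/w)$ indices. Since $n^4w+w/2\le s/n^6$, Lemma~\ref{lem:box} applies with $r=p$. These pairs thus have length $O(n^{12}s)\Gamma_p$. It remains to show that the scales of all occupied slots sum to $O(n^2)E$.

Let $\epsilon=4^{-n}$. Call $s$ {\em live} at a given time if some node has distance in $(\epsilon s,s/\epsilon)$ from $\theta$. At most $4n^2$ scales are live at any time, and none is live at the end of the run. Take an occupied slot with witness time $\tau$, and let $J$ be the closure of its union with the next slot, if there is one.

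Suppose first that $s$ is live throughout the part of $J$ after $\tau$. Then $J$ does not contain the end of the run, so $\omega$ grows by $s/(20\kappa)$ during the next slot, with $s$ live throughout. The scales of all slots of this kind sum to at most $20\kappa\cdot4n^2\cdot2E$.

Otherwise, $s$ is not live at some later $\tau'\in J$. Put $\theta_0=\theta(\tau')$. By \eqref{eq:center}, we have $|\theta-\theta_0|\le s/2$ and $\Delta C(\theta_0)\le0.3s$ on $J$. By symmetry, assume that the witness is above $\theta$, so that it lies in $I=[\theta_0+s/2,\theta_0+3s]$. At time $\tau'$, every node is either low (at most $\theta_0+\epsilon s$) or high (at least $\theta_0+s/\epsilon$). Let $\tau''$ be the last time before $\tau'$ at which some node $v$ lies in $I$. Between $\tau''$ and $\tau'$, the interval $I$ separates the low nodes from the high ones. In that period, $\sum_{j\text{ low}}(y_j-g_j(\theta_0))_+$ can fall only through injections and content that crosses $\theta_0$, hence by at most $0.3s$. If $v$ were low, this sum would fall from at least $s/2$ to at most $\kappa n\epsilon s$. So $v$ is high.

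Consequently, during $J$, node $v$ traverses $[\theta_0+s/(2\epsilon)+s,\theta_0+s/\epsilon-s]$. This produces a length of at least $s/(4\epsilon)$ on pairs with $d\in(s/(2\epsilon),s/\epsilon)$. Each pair is used in this way by at most one scale and three slots. By Lemma~\ref{lem:Phi}, the whole run has length at most $2^nE$. So the scales of the slots of this second kind sum to at most $12\epsilon2^nE\le E$.
\end{proof}

\begin{lemma}\label{lem:dense}
The dense pairs have length at most $\exp\bigl(O(\sqrt{\ln n}\,\ln\ln n)\bigr)\Gamma_{n-p'}E$.
\end{lemma}

\begin{proof}
It suffices to treat the dense pairs with $d>3s_0$, uniformly in $s_0\in(0,E/p]$.

{\em Step 1: Phases.} Let $d_p(\tau)$ be the $p$th largest distance of a node from $\theta(\tau)$. Note that $pd_p\le G_\tau(\theta(\tau))\le2E$. Divide time into consecutive phases. The scale of a phase is $s=\max\{s_0,d_p\}$, evaluated at its start. The phase ends when $d_p$ reaches $2s$, when $\omega$ has grown by $ps/(10\kappa)$, or when the run ends. In the first case, the next phase has scale $2s$. Hence, there are finitely many phases, and summing geometric series gives
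\begin{align}
\sum_{\text{phases}}s\le2\Bigl(\frac{20\kappa E}p+\frac{2E}p\Bigr).\label{eq:phases}
\end{align}

Fix a phase that contains a dense pair with $d>3s_0$, and let $\theta_0$ be the value of $\theta$ at its start. Any dense pair of the phase satisfies $d(1-n^{-6})\le d_p\le2s$, so $d\le3s$. In particular, $s>s_0$, so $d_p=s$ at the start. Let $w=s/n^5$. Call a $w$-box dense if it contains a dense pair of this phase, and choose one such pair as its witness. Its center $t$ lies within $5s$ of $\theta_0$, and at the witness time more than $p$ nodes are within $w$ of $t$.

{\em Step 2: Each dense box has length at most $3\kappa nw\Gamma_{n-p'}$.} Consider
\begin{align*}
H=\sum_j\Bigl[|y_j-g_j(\theta_0)|-(y_j-g_j(\theta_0+s))_+-(g_j(\theta_0-s)-y_j)_+\Bigr].
\end{align*}
The $j$th term is $1$-Lipschitz in $y_j$, and lies between $\min\{|x_j-\theta_0|,s\}$ and $\kappa$ times this number. Transfers do not increase the two subtracted sums. So $H\ge ps$ at the start of the phase, and $H$ falls by at most $\Delta C(\theta_0)\le3\kappa\Delta\omega$ during it.

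Suppose that fewer than $p'$ nodes are outside $[t-s/n,t+s/n]$ at the witness time. Then $\theta$ lies in this interval, so the nodes inside it are within $(2s+2\Delta\omega)/n$ of $\theta_0$. This gives $H\le\kappa p's+2\kappa s+2\kappa\Delta\omega$, and hence
\begin{align*}
ps\le\kappa p's+2\kappa s+5\kappa\Delta\omega\le\tfrac34ps+2\kappa s,
\end{align*}
which is false. Since $n^4w=s/n$, Lemma~\ref{lem:box} applies with $r=n-p'$.

{\em Step 3: A random tilt.} Write $g=(g_1,\ldots,g_n)$. Take a dense box with center $t$ and witness time $\tau$. Put $\sigma_j=0$ if $|x_j(\tau)-t|\le w$, and $\sigma_j=\operatorname{sgn}(x_j(\tau)-t)$ otherwise. In the first case, $|y_j-g_j(u)|\ge|y_j-g_j(t)|+|u-t|-2\kappa w$. In the second, $|y_j-g_j(u)|\ge|y_j-g_j(t)|-\sigma_j(g_j(u)-g_j(t))$. Therefore,
\begin{align}
G_\tau(u)\ge G_\tau(t)-\langle\sigma,g(u)-g(t)\rangle+\tfrac p2|u-t|\quad\text{if }|u-t|\ge4\kappa w.\label{eq:corner}
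\end{align}
Define the symmetric set
\begin{align*}
\mathcal{Z}=\bigl\{c\in\mathbb{R}^n:|\langle c,g(u)-g(t)\rangle|\le\tfrac p4|u-t|\text{ whenever }w\le|u-t|\le10s\bigr\}.
\end{align*}
Let $\nu=\lceil\log_2(10n^5)\rceil$ and $v=p^2/(1024\ln3\nu)$. Let $c$ have independent centered Gaussian entries of variance $\zeta=v/(\kappa^2n)$, so that $\langle c,g'(u)\rangle$ has variance at most $v$ for almost every $u$. Let $Y_r$ be the mean of $|\langle c,g'(u)\rangle|$ over $|u-t|\le r$. Jensen's inequality gives $\mathbb{E}\exp(Y_r^2/(4v))\le\sqrt2$, so $\mathbb{P}(Y_r>p/16)\le\sqrt2/(3\nu)$. For $r/2\le|u-t|\le r$, we have $|\langle c,g(u)-g(t)\rangle|\le4Y_r|u-t|$. A union bound over $r=2w,4w,\ldots,2^\nu w$ now gives $\mathbb{P}(c\in\mathcal{Z})\ge1/2$. By the Gaussian shift (Cameron--Martin) formula and the symmetry of $\mathcal{Z}$,
\begin{align*}
\mathbb{P}(c-\sigma\in\mathcal{Z})=e^{-|\sigma|^2/(2\zeta)}\,\mathbb{E}\Bigl[\mathbf{1}_{\mathcal{Z}}(c)\cosh\frac{\langle\sigma,c\rangle}\zeta\Bigr]\ge\frac1B,\qquad B=2(3\nu)^{512\kappa^2n^2/p^2}.
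\end{align*}
We say that $c$ {\em selects} the box if $c-\sigma\in\mathcal{Z}$. The law of $c$ is the same for all boxes, so some fixed $c$ selects at least a fraction $1/B$ of the dense boxes.

{\em Step 4: Counting the selected boxes.} Restrict attention to one residue class of $t/w$ modulo $\lceil4\kappa\rceil$. List the selected boxes in order of witness time, with centers $t_a$, indices $l_a$, and times $\tau_a$, for $a=1,\ldots,R$. The function $\Lambda_\tau(u)=\langle c,g(u)\rangle-C_\tau(u)$ is nonincreasing in $\tau$. By \eqref{eq:corner} and the definition of selection,
\begin{align*}
\Lambda_{\tau_a}(t_b)\ge\Lambda_{\tau_a}(t_a)+\tfrac p4|t_b-t_a|,\quad\forall a,b.
\end{align*}
It follows that $\frac p4|t_{a+1}-t_a|\le\Lambda_{\tau_a}(t_a)-\Lambda_{\tau_{a+1}}(t_{a+1})$. Summing, and using $\Lambda_{\tau_1}(t_1)\le\Lambda_{\tau_1}(t_R)$ and \eqref{eq:center}, we obtain
\begin{align*}
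\frac p4\sum_{a<R}|t_{a+1}-t_a|\le C_{\tau_R}(t_R)-C_{\tau_1}(t_R)=O(ns).
\end{align*}
If $t_{a+1}=t_a$, then $l_{a+1}\ge l_a+1$. Otherwise, $l_{a+1}\ge l_a-1-2\kappa|t_{a+1}-t_a|/w$. In both cases,
\begin{align*}
1\le l_{a+1}-l_a+(2\kappa+2)|t_{a+1}-t_a|/w.
\end{align*}
Since $l_R-l_1=O(s/w)$ by \eqref{eq:center}, summing gives $R=O(ns/(pw))$.

The phase therefore has $O(Bns/(pw))$ dense boxes. By Step~2 and \eqref{eq:phases}, the length over all phases is $O(Bn^2/p^2)\Gamma_{n-p'}E$. As $n^2/p^2=O(\sqrt{\ln n})$ and $\nu=O(\ln n)$, the lemma follows.
\end{proof}

Lemmas~\ref{lem:sparse} and~\ref{lem:dense} prove \eqref{eq:rec}. To solve it, let $u=\ln n$ and $\psi(z)=z^2/\ln z$. On $[\ln p,u]$, we have $\psi'=(2+o(1))u/\ln u$. So, for all $n$ beyond some $n_0(\kappa)$,
\begin{align*}
\psi(u)-\psi(\ln p)\ge0.45u,\qquad\psi(u)-\psi(\ln(n-p'))\ge u^{0.7}.
\end{align*}
If $\Gamma_r\le A_\kappa e^{40\psi(\ln r)}$ for $3\le r<n$, each term on the right of \eqref{eq:rec} is thus at most $\frac12A_\kappa e^{40\psi(u)}$. By Lemma~\ref{lem:Phi}, the choice $A_\kappa=2^{n_0}$ starts the induction. Together with \eqref{eq:KG}, this proves the theorem.

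\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix $\kappa\in(1,\infty)$, and put $\bar w=(\kappa+1)/2$ and $\eta=1/(10\kappa)$. Let $M=2^m$ be sufficiently large in terms of $\kappa$, and let $h=M^{40}$. We describe each node by its {\em slope} $g_i'$, a piecewise constant function with values in $[1,\kappa]$.

PE will be run on $h$ copies of every node of a system. A state of the system is identified with the state in which all copies of each node agree. For any state $y$ of the copies, let $hU(y)$ be the supremum of the lengths of finite PE sequences from $y$. Since PE steps are continuous, $U$ is lower semicontinuous. When bounding $U$ from below, we may therefore pass to the limit of a PE sequence and continue from there. In particular, we may {\em flatten} any set of nodes, i.e., replace its state by the consensus with the same total content.

An {\em amplifier} of order $n$ and gain $R$ is a system of $n$ {\em inlet}, $n$ {\em body}, and $n$ {\em outlet} nodes with the following properties:
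\begin{itemize}\itemsep0pt
\item All slopes have period $1$. The inlet and outlet slopes equal $\bar w$, and the body slopes sum to $n\bar w$ everywhere.
\item $U(y)\ge Rn$ whenever the inlet, body, and outlet levels are within $\eta$ of $t+1$, $t$, and $t-1$, respectively, for some integer $t$.
\end{itemize}
By periodicity, it suffices to check $t=0$. Constant slopes give an amplifier of any order with gain $1$: equalize each inlet node with an outlet node.

\begin{lemma}\label{lem:amp}
There is a constant $b=b(\kappa)$ with the following property. If $M^7\le n\le M^8/(bm)$ and there is an amplifier of order $n$ and gain $R$, then there is one of some order $n'\in[n,bmn]$ and gain $\sqrt MR$.
\end{lemma}

\begin{proof}
We build the new amplifier with period $Z=M^2$ and rescale it at the end. Put
\begin{align*}
\rho=3n\bar w,\qquad Q=\Bigl\lceil\frac\rho{(\kappa-1)M}\Bigr\rceil\ge M^6,\qquad\beta=\frac\rho{2MQ}\le\frac{\kappa-1}2.
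\end{align*}

{\em Step 1: The nodes.} The new body consists of a {\em core} and a {\em pool}. The core is the old amplifier, with levels and contents scaled by $1/Q$. Its slopes sum to $\rho$.

The pool has $2Q$ nodes of each type $(j,a)$, where $0\le j<m$ and $1\le a\le2M$. Take a Hadamard matrix of order $2M$ whose first column is all ones. For each $j$, assign distinct columns $\chi_I$, other than the first, to the dyadic intervals $I\subset[0,M)$ of length $2^j$. Type $(j,a)$ has slope $\bar w+\beta\chi_I(a)$ on each such $I$, and slope $\bar w$ on the rest of the period. The new body has $n'=3n+4mMQ\le bmn$ nodes, for a suitable $b(\kappa)$. Its slopes lie in $[1,\kappa]$ and sum to $n'\bar w$. Add $n'$ new inlet nodes and $n'$ new outlet nodes, called the {\em source} and the {\em sink}.

For an integer $e\in[0,M-1]$, write $[0,e)$ as a disjoint union of dyadic intervals of distinct lengths. In {\em configuration $e$}, every pool node is at level $0$ or $M$. The number of nodes of type $(j,a)$ at level $M$ is $Q(1-\chi_I(a))$ if an interval $I$ of length $2^j$ occurs in the union, and $Q$ otherwise. By the orthogonality of the columns, the slopes of the nodes at level $M$, evaluated at $t\in[0,M)$, sum to
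\begin{align}
2mMQ\bar w-\rho\,\mathbf{1}_{[0,e)}(t).\label{eq:profile}
\end{align}

{\em Step 2: Changing the configuration.} We first describe an ideal process, which uses arbitrary transfers and flattenings of the core. From configuration $e$ to $e+1$, the number of nodes of each type at level $M$ changes by $0$, $\pm Q$, or $\pm2Q$. The nodes that must move thus form $Q$ identical rising teams and $Q$ identical falling teams, each with at most $4mM$ members. By \eqref{eq:profile}, on $[0,M)$ the total slope of a falling team exceeds that of a rising team by $(\rho/Q)\mathbf{1}_{[e,e+1)}$.

Cut $[0,M]$ into $M^3$ slabs of height $M^{-2}$. In each of the rounds $1,\ldots,Q$, one team of each kind sets off. Every team crosses one slab per round until it arrives. In the {\em regular} rounds $M^3,\ldots,Q$, each slab is crossed by exactly one team of each kind. There are fewer than $2M^3$ other rounds.

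In each of the rounds $1,\ldots,Q$, the core also makes a {\em stroke}. Starting from a consensus at some $t\in\mathbb{Z}/Q$, its body is raised to $t+1/Q$ and its inlet to $t+2/Q$. This absorbs $\rho/Q$. The core is then flattened, which puts it at $t+1/Q$. These $Q$ strokes take the core from level $e-2$ to level $e-1$.

The content for these moves is provided as follows. In a regular round, the falling teams in $[e,e+1]$ release a surplus of exactly $\rho/Q$, which goes to the core. What remains in each slab is a supply and a demand of the same size, at most $4\kappa m/M$. Draw a stock of $4\kappa m/M$ from the source, and go through the slabs from the top down. In each slab, first meet the demand from the stock, and then add the supply to the stock. Send the final stock to the sink. In this matching, every demand is met by the source or by higher slabs. In the other rounds, the source meets all demands and the sink takes all supplies.

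The source and the sink will stay above and below all other nodes. In every round, each donor then ends at or above its recipients. So the matching can be carried out by at most $(3n')^2$ transfers, in any order.

The change from $e+1$ back to $e$ is the same, with the roles of the teams exchanged. The rising teams in $[e,e+1]$ now have a deficit of $\rho/Q$ in each regular round. It is met by the core, which makes no strokes and descends in consensus from $e+2$ to $e+1$, by $1/Q$ in each of the first $Q$ rounds.

{\em Step 3: Cycles.} A cycle starts in configuration $0$ with the core at $-2$. It passes through the configurations up to $M-1$, lifts the core from $M-3$ to $M$ using the source, returns to configuration $0$, and lowers the core from $1$ to $-2$ using the sink. It contains $(M-1)Q$ strokes. The content it exchanges with the source and the sink is at most
\begin{align*}
6\rho+2M\Bigl(Q\cdot\frac{8\kappa m}M+2M^3\Bigl(8\kappa mM^2+\frac\rho Q\Bigr)\Bigr)\le8\rho,
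\end{align*}
because $Q=O(\rho/M)$, $\rho/Q\le\kappa M$, and $\rho\ge M^7$.

Now let the source, the new body, and the sink start within $\eta Z$ of $Z$, $0$, and $-Z$. Use the source and the sink to put the body in the starting state of a cycle. This exchanges at most $\kappa n'(\eta Z+M)\le n'Z/4$. Then perform $\lfloor n'Z/(32\rho)\rfloor$ cycles, which exchange at most another $n'Z/4$. Share all exchanges equally among the source nodes and among the sink nodes. Each of these moves by at most $Z/2$, while the body stays in $[-Z/10,Z/10]$, as Step~2 requires. There are at most $M^3$ cycles, each of at most $2M(Q+M^3)+2\le M^8$ rounds. Since $n'\le M^8$, the ideal process has at most $10M^{27}$ transfers.

{\em Step 4: Imitation by PE.} We follow the ideal process on the copies, and track the $\ell_1$ distance between the actual and the ideal vectors of contents. Consider an ideal transfer of $\delta$ from $i$ to $j$.

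Suppose that moving $\delta$ is also a valid transfer in the actual state. Equalize one copy of $i$ with one copy of $j$, and then flatten the copies of $i$ and the copies of $j$ separately. This transfers a fraction $1/h$ of the amount that would equalize the two nodes, and that amount is at most $3\kappa Z$. By repeating the operation, we transfer $\delta$ up to an error of $3\kappa Z/h$. The distance grows by at most $6\kappa Z/h$.

Suppose instead that moving $\delta$ would leave $x_i<x_j$. Then flatten $i$ and $j$ together, at a level $z$. This amounts to moving $\delta$, which preserves the distance, and then moving some $\delta'$ back. The ideal final levels satisfy $x_i^\circ\ge x_j^\circ$, so $z\le x_i^\circ$ or $z\ge x_j^\circ$. Hence, moving $\delta'$ back brings one of the two contents closer to its ideal value by $\delta'$, and the distance does not grow.

Flattening the core does not increase the distance either, since the distance between two consensus states is the difference of their total contents. The distance therefore never exceeds $60\kappa M^{29}/h\le\eta/Q$. As all slopes are at least $1$, the same bound holds for the error in each level.

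Consequently, just before the flattening in each stroke, the actual core meets the starting condition of the old amplifier, scaled by $1/Q$. At that moment, we insert a PE sequence within the core whose length is at least $hRn/Q$, up to an arbitrarily small loss. This does not affect the result of the flattening. Summing over all strokes gives
\begin{align*}
U\ge\frac{n'Z}{64\rho}\,(M-1)Q\cdot\frac{Rn}Q=\frac{M-1}{192\bar w}\,Rn'Z\ge\sqrt MRn'Z.
\end{align*}
Scaling levels and contents by $1/Z$ completes the proof.
\end{proof}

Start with order $M^7$ and gain $1$, and apply Lemma~\ref{lem:amp} a total of $r=\lfloor\ln M/\ln(bm)\rfloor$ times. This gives an amplifier of some order $n\le M^8$ and gain $M^{r/2}$. With all its copies, it has $3nh\le M^{49}$ nodes. Choose the $f_i$'s so that their derivatives have the given slopes and the inlet, body, and outlet nodes have minimizers $1$, $0$, and $-1$. Then $D\le\sum_i|f_i'(0)|=2hn\bar w$, while the supremum of the traffic of PE is at least $hnM^{r/2}$.

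Given a large $N$, let $M$ be the largest power of $2$ with $M^{49}\le N$. Fill the network up to $N$ nodes with idle nodes having $f_i(x)=x^2/2$, which preserves the bound on $D$. Then
\begin{align*}
\ln K_{\rm PE}(N,\kappa)\ge\frac r2\ln M-\ln(2\bar w)=\Bigl(\frac1{2\cdot49^2}+o(1)\Bigr)\frac{(\ln N)^2}{\ln\ln N}.
\end{align*}
Since $2\cdot49^2<5000$, the theorem follows.

\end{document}
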